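\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\J}{\mathcal J}
\newcommand{\VG}{V_{\mathcal G}}
\newcommand{\hi}{\hat\imath}
\newcommand{\hu}{\hat u}
\newcommand{\oa}{\overline a}
\newcommand{\ou}{\overline u}
\newcommand{\orho}{\overline\rho}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{SIR Epidemics With Convex State-Dependent Costs and ICU Constraints: Optimal Policies Beyond the Greedy One}
\author{Claude}
\date{Autonomous unpublished manuscript}
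\maketitle

\begin{abstract}
We extend the Hamilton-Jacobi verification theorem of Freddi, Goreac, Li and Xu for the ICU-constrained SIR model to costs for which the greedy policy is not optimal. Our costs are undiscounted, continuously differentiable, convex in the control and zero in its absence. The marginal cost per infected individual is non-decreasing in the susceptibles and non-increasing in the infected. We prove that the safe zone is reached optimally by tightening until the constraint becomes active and relaxing afterwards, and we determine the states from which the greedy policy is optimal. Under a cross-monotonicity condition, which is automatic if the cost is linear in the control or independent of the susceptibles, the value function is a $C^1$ solution of the Hamilton-Jacobi equation outside the safe zone. If the cost is also strictly convex, the optimal control is unique and is given by a continuous feedback. In a second part, the safe zone need not be reached. An integral test decides exactly when this lowers the value. For costs linear in the control we solve this problem too, and find that permanent confinement can beat the greedy policy even when the greedy cost solves the Hamilton-Jacobi equation.
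\end{abstract}

\section{Introduction}

We consider the SIR model of \cite{KM} with a contact rate that can be reduced by confinement. The proportion of infected individuals must stay below a level $i^*$, which represents the capacity of intensive-care units (ICU). Following \cite{AFG,FGLX}, we call \emph{green} the zone $\G$ where this requires no intervention, and \emph{yellow} the zone $\Y$ where it can be achieved at all. The \emph{greedy} policy $a^*$ is inactive inside $\Y$ and applies the least viable effort on its boundary.

For a cost proportional to the control, the greedy policy was shown to be optimal in \cite{MSW} and \cite{AFG}. This has been extended to a class of state-dependent transmission rates in \cite{ACCFP}. The paper \cite{FG} adds a linear cost of infections and describes the resulting optimal controls. State-dependent intervention costs $l_1(s,i,a)$ are the subject of \cite{FGLX}. Its main result \cite[Theorem 2]{FGLX} states that the cost $W$ of the greedy policy solves the Hamilton-Jacobi equation almost everywhere, provided that
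\begin{equation}\label{GenCond}
\frac{l_1(s_g,i_g,a^*(s_g,i_g))}{i_g\,a^*(s_g,i_g)}\le\frac{l_1(s,i,a)}{i\,a}\qquad\text{for all }(s,i)\in\Y\setminus\G,\ a\in(0,\oa].
\end{equation}
Here $(s_g,i_g)$ is the point at which the greedy policy issued from $(s,i)$ starts to act.

Taking $(s,i)=(s_g,i_g)$ shows that \eqref{GenCond} excludes every strictly convex cost vanishing at $a=0$, for instance $l_1=a^2$. Much less is known about such costs. Existence of optimal controls on the infinite horizon is proved in \cite[Theorem 5.1]{FG}, and state-independent convex costs are studied through first-order conditions and numerical computations in \cite{GHH}. The concluding discussion of the preprint version of \cite{MSW} suggests that a convex cost should call for some early suppression, but probably still for a jump of the control at the ICU level. To our knowledge, no verification theorem is available in this setting.

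Our main result, Theorem \ref{ThMain}, provides one. We treat differentiable convex costs whose derivative $\partial_al_1$ has the two monotonicity properties required of the weight $\lambda$ in the examples $l_1=\lambda(s,i)a$ of \cite{FGLX} (Assumption \ref{Ass1}). For the problem of reaching $\G$, we obtain the shape of an optimal control and a pointwise necessary and sufficient condition for the greedy policy to be optimal. Under a cross-monotonicity condition (Assumption \ref{Ass2}), the value function is $C^1$ on $\Y\setminus\G$ and solves the Hamilton-Jacobi equation at every point of this set. For strictly convex costs the optimal control is then unique. Both assumptions hold for $s^\alpha i^\eta a^r$ with $\alpha\ge0$, $\eta\le1$ and $r\ge1$, while \eqref{GenCond} requires $r=1$. For $r>1$ the intervention starts immediately, as anticipated in \cite{MSW}, but it has no jump.

The second part of the paper concerns the infinite-horizon problem, in which trajectories may stay outside $\G$ forever. Theorem \ref{ThTest} gives an integral condition that is necessary and sufficient for the two value functions to agree. The possibility of such trajectories is noted in \cite[Section 5.1.1]{FGLX}, where it is ruled out by asking that $l_1(s,0,0)>0$ outside $\G$. The multiplicative costs of \cite[Example 2]{FGLX} do not meet this requirement, and we show that the greedy policy can fail to be optimal for them. Theorem \ref{ThAffine} gives the infinite-horizon value for all these costs.

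Several ingredients are borrowed. Trajectories are treated as graphs in the phase plane in \cite{MSW,FG}. Verification functions tailored to a single trajectory go back to Krotov \cite{Krotov}. The passage from a first-order condition to a global one in Lemma \ref{LemMax} adapts the single-crossing argument of incentive theory \cite{GL,Topkis}. The comparison behind Theorem \ref{ThAffine} is a form of the Green's theorem method used for SIR models in \cite{MR}. We do not treat discounting, running costs in the absence of intervention, or the non-convex and non-monotone costs that may satisfy \eqref{GenCond}. For non-linear costs, we do not describe the optimal control at states where avoiding $\G$ is strictly cheaper.

Section \ref{S2} rewrites the dynamics and the two zones in convenient coordinates. Section \ref{S3} contains the verification argument, the main theorem and examples. Section \ref{S4} deals with permanent confinement. The existence proof and a counterexample are gathered in the Appendix.

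We write $y\wedge z=\min\{y,z\}$. Dots are time derivatives, and primes on trajectories are derivatives in the variable $x$ introduced below. Controls that agree almost everywhere (a.e.) are identified.

\section{Controlled SIR systems in the phase plane}\label{S2}
\subsection{The dynamics}
Fix $\beta,\gamma,i^*>0$ and $\oa\in(0,1)$. A measurable control $a:[0,\infty)\to[0,\oa]$ drives the system
\begin{equation}\label{SIR}
\dot s=-\beta(1-a)si,\qquad \dot i=\big(\beta(1-a)s-\gamma\big)i,\qquad s(0)=s_0>0,\quad i(0)=i_0>0.
\end{equation}
It is \emph{admissible} if $i(t)\le i^*$ for all $t$. The usual normalization $s+i\le1$ is preserved by \eqref{SIR} and will not be needed. Set
\[\rho:=\frac\gamma\beta,\qquad\orho:=\frac{\gamma}{\beta(1-\oa)}.\]
Both components stay positive, $s$ decreases to a limit $s_\infty$, and $\dot s+\dot i=-\gamma i$. Hence $i(t)\to0$. Since $i$ cannot decrease while $s\ge\orho$, we have $s_\infty<\orho$.

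We use the variables
\[x:=\rho\log\frac\rho s,\qquad u:=\frac a{1-a}\in[0,\ou],\qquad \ou:=\frac{\oa}{1-\oa},\]
and read functions of $(s,i)$ as functions of $(x,i)$ without changing their names. As $\dot x=\gamma(1-a)i>0$, every trajectory is the graph of a function $i(x)$, and
\begin{equation}\label{Red}
i'=m(x)-u,\qquad m(x):=e^{-x/\rho}-1=\frac s\rho-1.
\end{equation}
The function $m$ is strictly decreasing. It vanishes at the herd immunity threshold $x=0$.

\subsection{The green and yellow zones}
For $x\le0$, define
\[u^*(x):=m(x)\wedge\ou,\qquad b(x):=i^*-\int_x^0(m-u^*),\qquad h(x,i):=i+\int_x^0m=i+s-\rho-\rho\log\frac s\rho.\]
Then $u^*$ is non-increasing, $b$ is non-decreasing and, along every trajectory,
\begin{equation}\label{hb}
\frac d{dx}h(x,i(x))=-u,\qquad (b-i)'=u-u^*.
\end{equation}
In these coordinates, the description of the zones in \cite[Theorem 2.3]{AFG} reads $\G=\{h\le i^*\}$ and $\Y=\{i\le b(x)\}$ for $x\le0$. For $x\ge0$, both reduce to $\{i\le i^*\}$. Admissible trajectories remain in $\Y$. We work on
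\[\Omega:=\Y\setminus\G=\{(x,i):\ x<0,\ 0<i\le b(x),\ h(x,i)>i^*\},\]
which contains the \emph{active boundary} $\partial\Y^+:=\{(x,b(x)):x<0,\ b(x)>0\}$.

The greedy feedback $a^*$ equals $(1-\rho/s)\wedge\oa$ on $\partial\Y^+$, which corresponds to $u=u^*$, and vanishes elsewhere. From $(x_0,i_0)\in\Omega$ it produces
\[i^g(x):=\Big(i_0+\int_{x_0}^xm\Big)\wedge b(x),\qquad x\in[x_0,0].\]
This graph lies above every admissible trajectory from the same point. It meets $\partial\Y^+$ at the point $(s_g,i_g)$ whose abscissa $x_g$ is determined by
\begin{equation}\label{xg}
\int_{x_g}^0u^*=h(x_0,i_0)-i^*.
\end{equation}

\section{Optimal policies for convex costs}\label{S3}
\subsection{The control problems}
Let $\tau\in[0,\infty]$ be the time at which a trajectory enters $\G$. By convention, controls are switched off from time $\tau$ on.

\begin{problem}
For $(s_0,i_0)\in\Y$ and $J(s_0,i_0,a):=\int_0^\tau l_1(s(t),i(t),a(t))\,dt$, find
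\[\VG(s_0,i_0):=\inf\{J(s_0,i_0,a):a\text{ admissible},\ \tau<\infty\},\qquad V(s_0,i_0):=\inf\{J(s_0,i_0,a):a\text{ admissible}\}.\]
\end{problem}
If $W$ is the cost of the greedy policy, then $V\le\VG\le W$. In this section, ``optimal'' refers to $\VG$. For state-independent costs, among others, the two problems are equivalent (Remark \ref{RemSame}).

\begin{assumption}\label{Ass1}
On $[\rho,\infty)\times(0,i^*]\times[0,\oa]$,
\begin{itemize}
\item[i.] the functions $l_1$, $\partial_il_1$ and $\partial_al_1$ are continuous;
\item[ii.] $l_1$ is convex in $a$, and $l_1(s,i,0)=0<l_1(s,i,a)$ for $a>0$;
\item[iii.] $\partial_al_1(s,i,a)/i$ is non-decreasing in $s$ and non-increasing in $i$.
\end{itemize}
We call the cost \emph{strictly convex} if every $l_1(s,i,\cdot)$ is strictly convex.
\end{assumption}

The cost per unit of $x$ is
\[L(x,i,u):=\frac{1+u}{\gamma i}\,l_1\Big(s,i,\frac u{1+u}\Big),\qquad\text{so that}\qquad\partial_uL=\frac{l_1+(1-a)\partial_al_1}{\gamma i}.\]
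Being a perspective of $l_1$, the function $L$ is convex in $u$, and strictly so if the cost is strictly convex. It vanishes only for $u=0$. Integrating iii.\ with respect to $a$, we also get
\begin{equation}\label{Mono}
L\text{ and }\partial_uL\text{ are non-increasing in }x\text{ and in }i.
\end{equation}

A \emph{path} is a Lipschitz function $i$ on $[x_0,0]$ such that $0<i\le b$ and whose control $u:=m-i'$ lies in $[0,\ou]$ a.e. Its cost is
\[\J(i):=\int_{x_0}^0L(x,i,u)\,dx.\]
An admissible control with $\tau<\infty$ reaches $x=0$ in finite time and gives a path of the same cost. Conversely, a path gives such a control through $dt=(1+u)\,dx/(\gamma i)$, and switching it off in $\G$ can only lower the cost. Therefore
\begin{equation}\label{VW}
\VG(x_0,i_0)=\inf\{\J(i):\ i\text{ a path},\ i(x_0)=i_0\},\qquad W(x_0,i_0)=\int_{x_g}^0L(x,b,u^*)\,dx,
\end{equation}
and optimal controls correspond to minimizing paths. The functional $\J$ need not be convex.

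\subsection{The Hamilton-Jacobi equation and its extremals}
On $\Omega$, the equation considered in \cite{FGLX} is
\begin{equation}\label{HJ}
\max_{a\in[0,\oa]}\Big\{\beta(1-a)si\,\partial_sv-\big(\beta(1-a)s-\gamma\big)i\,\partial_iv-l_1(s,i,a)\Big\}=0.
\end{equation}
The expression in braces equals $\gamma(1-a)i\,[-\partial_xv+(u-m)\partial_iv-L]$. Thus \eqref{HJ} is equivalent to $\partial_xv=H(x,i,\partial_iv)$, with the same maximizers, where
\[K(x,i,p):=\max_{u\in[0,\ou]}\{pu-L(x,i,u)\},\qquad H(x,i,p):=K(x,i,p)-p\,m(x).\]
Let $U(x,i,p)$ be the least maximizer in $K$. By \eqref{Mono}, $H$ is non-decreasing in $i$, and $U$ is non-decreasing in each of its three arguments. For strictly convex costs, $U$ is the only maximizer and is continuous. We shall also need the marginal cost along the active boundary,
\[\pi(x):=\partial_uL\big(x,b(x),u^*(x)\big).\]
It is continuous and non-negative. It is non-increasing by \eqref{Mono}, convexity, and the monotonicity of $b$ and $u^*$.

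\begin{definition}
An \emph{extremal} issued from $(x_0,i_0)\in\Omega$ consists of a path $\hi$ with $\hi(x_0)=i_0$ and control $\hu$, a point $x_1\in[x_0,0)$, and a Lipschitz function $p$ on $[x_0,x_1]$, such that
\begin{itemize}
\item[(E1)] $\hu$ is non-decreasing and at most $u^*(x_1)$ on $[x_0,x_1)$, and $\hi=b$ on $[x_1,0]$;
\item[(E2)] a.e.\ on $[x_0,x_1]$, $p'=-\partial_iL(x,\hi,\hu)$ and $\hu$ is a maximizer in $K(x,\hi,p)$;
\item[(E3)] $p(x_1)=\pi(x_1)$.
\end{itemize}
\end{definition}
In words, confinement is tightened until the trajectory meets $\partial\Y^+$. The greedy policy then takes over and relaxes it until herd immunity. For strictly convex costs, extremals are found by integrating
\[i'=m-U(x,i,p),\qquad p'=-\partial_iL\big(x,i,U(x,i,p)\big)\]
backward from $(x_1,b(x_1),\pi(x_1))$.

\begin{remark}\label{RemExt}
\begin{enumerate}
\item On $[x_0,x_1)$ we have $\hi'\ge m(x)-m(x_1)>0$. By \eqref{hb}, $b-\hi$ is non-increasing.
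\item The function $p$ is non-decreasing. It is positive a.e.\ where $\hu>0$, and constant on the initial interval where $\hu=0$. Hence $0\le p\le\pi(x_1)$.
\item The point $x_1$ may be replaced by the first point $\tilde x$ at which $\hi=b$. Indeed, if $\tilde x<x_1$, then $\hu=u^*>0$ on $(\tilde x,x_1)$, so that $p(\tilde x)\ge\pi(\tilde x)\ge\pi(x_1)=p(x_1)\ge p(\tilde x)$.
\item The restriction of an extremal to $[x,0]$, $x<0$, is an extremal. For $x\ge x_1$, take $x$ as the new contact point and $p(x)=\pi(x)$.
\end{enumerate}
\end{remark}

The next result is proved in Appendix \ref{A1}.

\begin{proposition}\label{PropEx}
Under Assumption \ref{Ass1}, from each point of $\Omega$ there is a minimizing path that is an extremal. If the cost is strictly convex, every minimizing path is an extremal and has a continuous control.
\end{proposition}

\subsection{A verification argument}
To prove that all extremals are optimal, we require $K$ to have increasing differences in $(x,i)$ wherever the bound on the control is not binding.

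\begin{assumption}\label{Ass2}
Whenever $x<\tilde x\le0$, $0<i<j\le i^*$ and $0\le p\le\partial_uL(\tilde x,j,\ou)$,
\[K(x,j,p)-K(x,i,p)\le K(\tilde x,j,p)-K(\tilde x,i,p).\]
\end{assumption}

Fix an extremal. By Remark \ref{RemExt}, the formula $P(\hi(\xi)):=p(\xi)$, $\xi\in[x_0,x_1]$, defines a continuous non-decreasing function on $[i_0,b(x_1)]$. Extend it continuously by constants to $(0,i^*]$, and put
\[\Pi(x,j):=P(j)\wedge\pi(x).\]
This will serve as the $i$-derivative of a verification function. The truncation by $\pi$ accounts for the state constraint. Note that $\Pi(x,\cdot)=P$ for $x\le x_1$, and that $\Pi(x,\hi(x))$ equals $p(x)$ for $x\le x_1$ and $\pi(x)$ for $x\ge x_1$. Consequently $\hu$ is a maximizer in $K(x,\hi,\Pi(x,\hi))$ a.e.\ on $[x_0,0]$.

\begin{lemma}\label{LemMax}
Under Assumptions \ref{Ass1} and \ref{Ass2}, every extremal satisfies
\begin{equation}\label{Max}
H\big(x,j,\Pi(x,j)\big)\le H\big(x,\hi(x),\Pi(x,\hi(x))\big)\qquad\text{for }x\in[x_0,0],\ 0<j\le b(x).
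\end{equation}
\end{lemma}
\begin{proof}
For $x\in[x_0,0]$ and $\xi\in[x_0,x_1]$, let $F(x,\xi):=H(x,\hi(\xi),p(\xi))$. This function is Lipschitz in $\xi$. We begin with two observations.

First, for a.e.\ $\xi$,
\begin{equation}\label{FOC}
F(\xi,\xi+\eps)\ge F(\xi,\xi)+o(\eps)\qquad\text{as }\eps\to0\text{ with either sign}.
\end{equation}
Indeed, $F(\xi,\xi+\eps)\ge p(\xi+\eps)(\hu(\xi)-m(\xi))-L(\xi,\hi(\xi+\eps),\hu(\xi))$. By (E2), equality holds at $\eps=0$, where the right-hand side has derivative $-(p'+\partial_iL)\,\hi'=0$.

Second, if $x<\tilde x$, $\xi<\zeta$ and
\begin{equation}\label{Unsat}
p(\zeta)\le\partial_uL(\tilde x,\hi(\zeta),\ou),
\end{equation}
then
\begin{equation}\label{ID}
F(x,\zeta)-F(x,\xi)\le F(\tilde x,\zeta)-F(\tilde x,\xi).
\end{equation}
To see this, recall that $K$ is convex in $p$ with subgradient $U$, and write
\[F(x,\zeta)-F(x,\xi)=\big[K(x,\hi(\zeta),p(\zeta))-K(x,\hi(\xi),p(\zeta))\big]+\int_{p(\xi)}^{p(\zeta)}\big(U(x,\hi(\xi),r)-m(x)\big)\,dr.\]
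When $x$ is replaced by $\tilde x$, the bracket does not decrease by Assumption \ref{Ass2}. Neither does the integral, by the monotonicity of $U$ and $m$.

\emph{The case $x\le x_1$.} Condition \eqref{Unsat} holds for all $\tilde x,\zeta\le x_1$, because $p(\zeta)\le\pi(x_1)\le\partial_uL(\tilde x,\hi(\zeta),\ou)$. By \eqref{ID} and \eqref{FOC}, as $\eps\downarrow0$,
\begin{align*}
F(x,\xi+\eps)-F(x,\xi)&\ge F(\xi,\xi+\eps)-F(\xi,\xi)\ge o(\eps)&&\text{for a.e.\ }\xi<x,\\
F(x,\xi)-F(x,\xi-\eps)&\le F(\xi,\xi)-F(\xi,\xi-\eps)\le o(\eps)&&\text{for a.e.\ }\xi>x.
\end{align*}
So $F(x,\cdot)$ is maximal at $\xi=x$. Since $b(x)\le\hi(x_1)$, this is \eqref{Max} for $j\ge i_0$. For $j<i_0$, use $H(x,j,p(x_0))\le H(x,i_0,p(x_0))$.

\emph{The case $x>x_1$.} Here $\hi(x)=b(x)$, so it suffices to show that $j\mapsto H(x,j,\Pi(x,j))$ is non-decreasing on $(0,b(x)]$. This is true on any interval where $\Pi(x,\cdot)$ is constant, which settles the case $\pi(x)\le p(x_0)$. Otherwise, choose $\xi^\sharp\le x_1$ with $p(\xi^\sharp)=\pi(x)$. Then $\Pi(x,\cdot)$ is constant on $(0,i_0]$ and on $[\hi(\xi^\sharp),b(x)]$, and equals $P$ in between. For $\zeta\le\xi^\sharp$ we have $p(\zeta)\le\pi(x)\le\partial_uL(x,\hi(\zeta),\ou)$. Hence the first of the two estimates above applies for a.e.\ $\xi<\xi^\sharp$, and $F(x,\cdot)$ is non-decreasing on $[x_0,\xi^\sharp]$.
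\end{proof}

\begin{lemma}\label{LemVer}
Let Assumption \ref{Ass1} hold, and consider an extremal satisfying \eqref{Max}. For every path $i$ on $[x_0,0]$, whatever its initial value,
\begin{equation}\label{Ver}
\J(i)\ge\J(\hi)+p(x_0)\big(i(x_0)-i_0\big).
\end{equation}
In case of equality, the control of $i$ is a maximizer in $K(x,i,\Pi(x,i))$ a.e.
\end{lemma}
\begin{proof}
Let $D(x):=\int_{\hi(x)}^{i(x)}\Pi(x,j)\,dj$. For $y<z$, we have $D(z)\ge\int_{\hi(z)}^{i(z)}\Pi(y,j)\,dj$. Indeed, this is an equality if $z\le x_1$. If $z>x_1$, it follows from $i(z)\le b(z)=\hi(z)$ and $\Pi(z,\cdot)\le\Pi(y,\cdot)$. Therefore
\[D(z)-D(y)\ge\int_y^z\big[\Pi(y,i(x))\,i'(x)-\Pi(y,\hi(x))\,\hi'(x)\big]dx.\]
Sum over a partition of $[x_0,0]$ and let its mesh tend to $0$. By the uniform continuity of $\Pi$,
\begin{equation}\label{Dineq}
D(0)-D(x_0)\ge\int_{x_0}^0\big[\Pi(x,i)\,i'-\Pi(x,\hi)\,\hi'\big]dx.
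\end{equation}
On the other hand, \eqref{Red}, the definition of $H$ and \eqref{Max} give, a.e.,
\[L(x,i,u)+\Pi(x,i)\,i'\ge-H(x,i,\Pi(x,i))\ge-H(x,\hi,\Pi(x,\hi))=L(x,\hi,\hu)+\Pi(x,\hi)\,\hi'.\]
Integrating and using \eqref{Dineq}, we get $\J(i)-\J(\hi)\ge D(x_0)-D(0)$. Now $D(0)\le0$, since $\Pi\ge0$ and $i(0)\le i^*=\hi(0)$. Also $D(x_0)\ge p(x_0)(i(x_0)-i_0)$, since $P$ is non-decreasing. This proves \eqref{Ver}. Equality in \eqref{Ver} forces equality a.e.\ in the first inequality of the last display, which is the final claim.
\end{proof}

\begin{theorem}\label{ThMain}
Let Assumption \ref{Ass1} hold and let $(s_0,i_0)\in\Omega$.
\begin{enumerate}
\item The value $\VG(s_0,i_0)$ is attained by an extremal. The corresponding control is non-decreasing until the trajectory meets $\partial\Y^+$, and greedy afterwards. If the cost is strictly convex, every optimal control is of this kind and is continuous on $[0,\infty)$.
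\item If $(s_0,i_0)\notin\partial\Y^+$, then $\VG(s_0,i_0)=W(s_0,i_0)$ if and only if $l_1(s_g,i_g,\cdot)$ is linear on $[0,a^*(s_g,i_g)]$.
\end{enumerate}
Suppose that Assumption \ref{Ass2} holds as well.
\begin{enumerate}\setcounter{enumi}{2}
\item Every extremal is optimal.
\item The function $\VG$ is convex in $i$ and is $C^1$ in the interior of $\Omega$, with a gradient that extends continuously to $\partial\Y^+$. It satisfies \eqref{HJ} at every point of $\Omega$. Moreover, $\partial_i\VG(s_0,i_0)=p(x_0)>0$ for every extremal issued from $(s_0,i_0)$.
\item If the cost is strictly convex, the optimal control is unique. It is given by the feedback
\begin{equation}\label{Feed}
a^{\rm opt}(s,i)=\frac{U(x,i,\partial_i\VG(s,i))}{1+U(x,i,\partial_i\VG(s,i))},
\end{equation}
which is continuous on $\Omega$, non-decreasing in $i$, and positive wherever $\partial_al_1(s,i,0)=0$.
\end{enumerate}
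\end{theorem}
\begin{proof}
Assertion 1 is Proposition \ref{PropEx}. Continuity at time $\tau$ comes from $u^*(0)=0$. Assertion 3 follows from Lemmas \ref{LemMax} and \ref{LemVer}.

\emph{Assertion 2.} The linearity condition says that $L(x_g,b(x_g),\cdot)$ is linear on $[0,u^*(x_g)]$. By convexity, it is equivalent to
\begin{equation}\label{Lin}
\pi(x_g)\le\partial_uL(x_g,b(x_g),0).
\end{equation}
Suppose that $i^g$ is minimizing. Lemma \ref{LemFOC} in the Appendix gives a continuous $p$ with $p\le\partial_uL(x,i^g,0)$ on $(x_0,x_g)$ and $p\ge\pi$ on $(x_g,0)$. Letting $x\to x_g$ yields \eqref{Lin}.

Conversely, \eqref{Lin} and \eqref{Mono} imply $K(x,j,\pi(x_g))=0$ for $x\le x_g$ and $j\le b(x)$. So $i^g$ is an extremal with $x_1=x_g$ and $p\equiv\pi(x_g)$, and $\Pi$ does not depend on $j$. For $x\le x_g$, both sides of \eqref{Max} equal $-\pi(x_g)m(x)$. For $x>x_g$, \eqref{Max} follows from the monotonicity of $H$ in $i$. Lemma \ref{LemVer} shows that $i^g$ is minimizing.

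\emph{Assertion 4, convexity and continuity.} By \eqref{Ver}, $p(x_0)\in[0,\pi(x_0)]$ is a subgradient at $i_0$ of $\VG(x_0,\cdot)$ on $(0,b(x_0)]$. At points of $\G$, $0$ is a subgradient. Thus $\VG(x,\cdot)$ is convex and $\pi(x)$-Lipschitz. For $x_0<x<0$, optimality of $\hi$ gives
\[\VG(x_0,i_0)=\int_{x_0}^xL(\xi,\hi,\hu)\,d\xi+\VG(x,\hi(x)).\]
Hence $|\VG(x_0,i_0)-\VG(x,i_0)|\le C(x-x_0)$, with $C$ locally uniform. It follows that $\VG$ is locally Lipschitz on $\Omega$.

\emph{Assertion 4, the derivative in $i$.} Take $x_1$ to be the first contact point (Remark \ref{RemExt}). For $0<\eps<|x_1|$, let $\chi$ equal $1$ on $[x_0,x_1]$ and $0$ on $[x_1+\eps,0]$, and be affine in between. Since $u^*>0$ on $[x_1,x_1+\eps]$, the function $\hi-\delta\chi$ is a path for small $\delta>0$. By (E2),
\[\frac d{d\delta}\Big|_{\delta=0+}\J(\hi-\delta\chi)=p(x_1)-p(x_0)-\frac1\eps\int_{x_1}^{x_1+\eps}\pi+O(\eps).\]
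By (E3), this tends to $-p(x_0)$ as $\eps\to0$. So the left derivative of $\VG(x_0,\cdot)$ at $i_0$ is at least $p(x_0)$. As $p(x_0)$ is a subgradient, the two are equal.

If $i_0<b(x_0)$, consider the path $i_\delta:=(\hi+\delta)\wedge b$. Its control is $\hu$ up to a point $x_\delta$ and $u^*$ afterwards. Here $\int_{x_\delta}^{x_1}(u^*-\hu)=\delta$, the integrand is non-negative, and $x_\delta\uparrow x_1$ as $\delta\downarrow0$. By (E2), convexity and (E3),
\begin{align*}
\J(i_\delta)-\J(\hi)&=\int_{x_0}^{x_1}\big[L(x,i_\delta,\hu)-L(x,\hi,\hu)\big]dx+\int_{x_\delta}^{x_1}\big[L(x,b,u^*)-L(x,b,\hu)\big]dx\\
&\le\delta\big(p(x_0)-p(x_1)\big)+o(\delta)+\delta\,\pi(x_\delta)=\delta\,p(x_0)+o(\delta).
\end{align*}
Hence the right derivative also equals $p(x_0)$.

By convexity, $\partial_i\VG$ is the supremum of the left difference quotients, so it is lower semicontinuous on $\Omega$. At interior points it is also the infimum of the right difference quotients, so it is upper semicontinuous there. On $\partial\Y^+$, upper semicontinuity follows from $\partial_i\VG(x,i)\le\pi(x)=\partial_i\VG(x,b(x))$. Thus $\partial_i\VG$ is continuous on $\Omega$.

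Next, \eqref{Max} with $x=x_1$ and $j=i_0$ gives
\[H(x_1,i_0,p(x_0))\le\pi(x_1)\big(u^*(x_1)-m(x_1)\big)-L(x_1,b(x_1),u^*(x_1))<0=H(x_1,i_0,0).\]
Since $p(x_0)\ge0$, we conclude that $p(x_0)>0$.

\emph{Assertion 4, the equation.} From an interior point $(x,i)$ of $\Omega$, every control keeps the state in $\Omega$ on $[x,x+\eps]$ if $\eps$ is small. Dynamic programming and the continuity of $\partial_i\VG$ give
\[\VG(x,i)=\VG(x+\eps,i)+\eps\min_{u\in[0,\ou]}\big\{L(x,i,u)+(m(x)-u)\,\partial_i\VG(x,i)\big\}+o(\eps).\]
So the locally Lipschitz function $\VG(\cdot,i)$ has the continuous right derivative $H(x,i,\partial_i\VG)$. It is therefore $C^1$, and $\partial_x\VG=H(x,i,\partial_i\VG)$. This formula extends the gradient and \eqref{HJ} continuously to $\partial\Y^+$.

\emph{Assertion 5.} Fix an extremal $\hi$ and let $i$ be any minimizing path from the same point. By Lemma \ref{LemVer}, both solve
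\[y'=m(x)-U\big(x,y,\Pi(x,y)\big),\qquad y(x_0)=i_0.\]
The right-hand side is non-increasing in $y$. Hence $(i-\hi)^2$ is non-increasing and $i=\hi$. Assertion 4, applied to the restrictions of $\hi$, gives $\Pi(x,\hi(x))=\partial_i\VG(x,\hi(x))$, which proves \eqref{Feed}. The properties of the feedback follow from those of $U$ and $\partial_i\VG$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Under Assumption \ref{Ass1}, condition \eqref{GenCond} amounts to \eqref{Lin} at every point of $\partial\Y^+$. In that case $\VG=W$, and we are back in the situation of \cite{FGLX}. For a strictly convex cost, in contrast, the greedy policy is not optimal from any interior point of $\Omega$.
\item The relative loss can be arbitrarily large. Take $l_1=a^2$, fix $x_0<0$ with $h(x_0,0)<i^*$, and let $\eps:=h(x_0,i_0)-i^*\downarrow0$. By \eqref{xg} and \eqref{VW}, $|x_g|$ is of order $\eps^{1/2}$ and $W$ is of order $\eps^{3/2}$. The control equal to $2\eps/|x_0|$ on $[x_0,x_0/2]$ and to $0$ afterwards defines a path of cost $O(\eps^2)$.
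\item Assertion 3 is false without Assumption \ref{Ass2}; see Appendix \ref{A2}.
\end{enumerate}
\end{remark}

\begin{example}\label{ExMain}
Let Assumption \ref{Ass1} hold. Then Assumption \ref{Ass2} is satisfied in each of the following cases.
\begin{enumerate}
\item \emph{The cost does not depend on $s$.} Then $K$ does not depend on $x$. For instance, if $l_1=i\,c(a)$ with $c$ strictly convex, then $p$ and $\hu$ are constant on $[x_0,x_1]$. Whatever $c$, the optimal policy applies the constant confinement for which infections peak exactly at $i^*$, and is greedy after the peak.
\item \emph{The cost is $\lambda(s,i)a$.} Then the four values of $K$ in Assumption \ref{Ass2} vanish.
\item \emph{The cost is $\lambda_1(s)\lambda_2(i)c(a)$, with $c$ strictly convex and log-concave.} More generally, for $l_1=\lambda(s,i)c(a)$ with $c$ strictly convex, write $L=k(x,i)g(u)$, where $k=\lambda/(\gamma i)$ and $g(u)=(1+u)c(\frac u{1+u})$. Then $\partial_iK=-\partial_ik\;g(U)\ge0$. In the range of Assumption \ref{Ass2}, either $U=0$ and $\partial_iK=0$, or $p=k\,g'(U)$ and, for every $\nu$,
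\[\partial_iK=p^\nu\cdot\frac{-\partial_ik}{k^\nu}\cdot\frac{g(U)}{g'(U)^\nu}.\]
As $U$ is non-decreasing in $x$, it suffices to find $\nu$ such that $(\lambda-i\partial_i\lambda)/\lambda^\nu$ is non-increasing in $s$ and $g/(g')^\nu$ is non-decreasing. For a product weight and a log-concave $c$, the function $g$ is log-concave and $\nu=1$ works. Together with item 2, this covers $s^\alpha i^\eta a^r$ for $\alpha\ge0$, $\eta\le1$, $r\ge1$.
\item \emph{The cost is $(s+i)(1-\sqrt{1-a})$, and $i^*\le7\rho$.} This is the output loss in the lockdown model of \cite{AAL}, where contacts depend quadratically on activity. Apply the test of item 3 with $\nu=8$. The function $s/(s+i)^8$ is non-increasing in $s$ when $i\le7s$. With $w=\sqrt{1+u}$, we have $g=w^2-w$ and $g'=1-\frac1{2w}$, so
\[\frac d{dw}\log\frac g{(g')^8}=\frac{(2w-3)^2}{w(w-1)(2w-1)}\ge0.\]
\end{enumerate}
\end{example}

\section{A closer look at permanent confinement}\label{S4}
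We now allow trajectories that never enter $\G$. Let $\phi_0>\rho$ solve $\phi_0-\rho-\rho\log(\phi_0/\rho)=i^*$, so that the boundary of $\G$ meets the axis $i=0$ at $s=\phi_0$. If $\tau=\infty$, then $s>\rho$ and $h>i^*$ at all times, while $i\to0$. Therefore
\begin{equation}\label{sinf}
\phi_0\le s_\infty<\orho.
\end{equation}

\subsection{An integral test}
\begin{theorem}\label{ThTest}
Let Assumption \ref{Ass1} hold.
\begin{enumerate}
\item The equality $V=\VG$ holds throughout $\Omega$ if and only if
\begin{equation}\label{Test}
\int_0^{i^*}l_1\Big(\sigma,i,1-\frac\rho\sigma\Big)\frac{di}i=\infty\qquad\text{whenever }\phi_0<\sigma<\orho.
\end{equation}
If the integral is finite for such a $\sigma$, and $\phi_0<s_0<\sigma$, then $V(s_0,i_0)\to0$ as $i_0\to0$, while $\VG(s_0,i_0)$ stays bounded away from $0$.
\item If $V=\VG$ at $(s_0,i_0)\in\Omega$, then $V=\VG$ at every $(s_0,j)\in\Omega$ with $j>i_0$. Thus the states where $V<\VG$ are those of $\Omega$ lying below a threshold curve.
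\end{enumerate}
\end{theorem}
\begin{proof}
Write $a_\sigma:=1-\rho/\sigma$ and $f_\sigma(i):=l_1(\sigma,i,a_\sigma)/(\gamma i)$.

Assume \eqref{Test}, and let $a$ be admissible with $\tau=\infty$. By \eqref{sinf}, there are two cases. Suppose first that $\sigma:=s_\infty>\phi_0$. Whenever $\dot i<0$, we have $a>1-\rho/s>a_\sigma$ and $-\dot i\le\gamma i$. As $l_1$ is non-negative and non-decreasing in $s$ and $a$, we get $l_1(s,i,a)\ge-f_\sigma(i)\,\dot i$ a.e. Hence $J\ge\int_0^{i_0}f_\sigma=\infty$.

Suppose next that $s_\infty=\phi_0$. Following $a$ until time $T$ and the greedy policy afterwards gives
\[\VG(s_0,i_0)\le J(s_0,i_0,a)+W(s(T),i(T)).\]
As $T\to\infty$, $h$ tends to $i^*$, so the last term tends to $0$ by \eqref{xg} and \eqref{VW}. In both cases $J\ge\VG$, and so $V=\VG$.

Now let $f_\sigma$ be integrable and $\phi_0<s_0<\sigma<\orho$. The constant control $a_\sigma$ gives $\dot i\le-\gamma(1-s_0/\sigma)i$. It is admissible, and
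\[V(s_0,i_0)\le\frac1{1-s_0/\sigma}\int_0^{i_0}f_\sigma\longrightarrow0\qquad\text{as }i_0\to0.\]
By \eqref{hb}, the mean of the control of any path from $(x_0,i_0)$ is at least $\mu:=(h(x_0,0)-i^*)/|x_0|>0$. By \eqref{Mono} and Jensen's inequality, $\VG(s_0,i_0)\ge|x_0|\,L(0,i^*,\mu)>0$. This proves assertion 1.

For assertion 2, let $\hi\ge i_0$ be a minimizing extremal from $(x_0,i_0)$. Then $V=\VG$ at each of its points, since otherwise $V(s_0,i_0)<\VG(s_0,i_0)$. A trajectory from $(s_0,j)$ with $\tau=\infty$ starts above $\hi$, stays in $\{x<0\}$ and has $i\to0$. It therefore meets $\hi$ at some point $Z$. Its cost is at least the cost incurred up to $Z$ plus $V(Z)=\VG(Z)$, and this sum is at least $\VG(s_0,j)$.
\end{proof}

\begin{remark}\label{RemSame}
Suppose that $\inf_il_1(s,i,a)>0$ for all $s\ge\rho$ and $a>0$. This is the case for state-independent costs and in item 4 of Example \ref{ExMain}. The first estimate of the proof then applies to $\sigma=\phi_0$ as well, so every admissible control with $\tau=\infty$ has infinite cost (compare \cite[Theorem 2.6]{FG} for $l_1=a$). Theorem \ref{ThMain} then describes $V$ and its optimal controls.
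\end{remark}

\subsection{Costs that are linear in the control}
Let $\tau^*$ be the time at which the greedy trajectory enters $\G$. For $\theta\in[0,\tau^*]$, let $a^\theta$ be the control that is greedy before time $\theta$ and equals $\oa$ afterwards, for as long as the state is outside $\G$. It is admissible by \eqref{hb}, and $a^{\tau^*}$ is the greedy control. Policies with a final phase of maximal confinement arise for other objectives in \cite{MRPL,FG}.

\begin{theorem}\label{ThAffine}
Let $l_1=\lambda(s,i)a$, where $\lambda\ge0$ is continuous on $[\rho,\infty)\times(0,i^*]$, and $\lambda(s,i)/i$ is non-decreasing in $s$ and non-increasing in $i$. Then, on $\Omega$,
\[\VG(s_0,i_0)=W(s_0,i_0),\qquad V(s_0,i_0)=\min_{\theta\in[0,\tau^*]}J(s_0,i_0,a^\theta).\]
\end{theorem}
\begin{proof}
Here $L=k(x,i)u$, where $k=\lambda/(\gamma i)$ is non-increasing in both variables. Along an admissible trajectory, $y(x):=h(x,i(x))$ satisfies $y'=-u$. It decreases from $y_0:=h(x_0,i_0)$ to a final value $y_f\ge i^*$. For $z\in(y_f,y_0)$, let $X(z)$ be the first point at which $y=z$. We have $X(y(x))=x$ wherever $y'(x)<0$, so a change of variable gives
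\[J=\int_{y_f}^{y_0}k\Big(X(z),\,z-\int_{X(z)}^0m\Big)\,dz.\]
The integrand is a non-increasing function of $X(z)$, and raising the trajectory can only increase $X(z)$. Hence, of two ordered trajectories with the same initial point and the same $y_f$, the higher one does not cost more.

If $\tau<\infty$, then $y_f=i^*$ and the trajectory lies below $i^g$. Thus $J\ge W$, which proves $\VG=W$.

If $\tau=\infty$, the trajectory tends to a point $(x_f,0)$ with $x_f<0$. Let $e(x):=\int_x^{x_f}(\ou-m)$ be the orbit of the control $\oa$ that ends at this point. Both $e-i$ and $e-i^g$ are non-increasing. The first vanishes at $x_f$, so $i\le e$. The second is non-negative at $x_0$ and negative at $x_f$, so $i^g\wedge e$ is the trajectory of some $a^\theta$. It lies above $i$ and has the same $y_f$. Therefore $J\ge J(s_0,i_0,a^\theta)$.

Finally, the trajectories depend continuously on $\theta$ before they enter the closed set $\G$. By Fatou's lemma, $\theta\mapsto J(s_0,i_0,a^\theta)$ is lower semicontinuous, and the minimum is attained.
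\end{proof}

\begin{example}
The costs $l_1=i^\eta a$, $0<\eta\le1$, appear in \cite[Example 2]{FGLX}. They satisfy \eqref{GenCond}, so $W$ solves \eqref{HJ}. However, the integral in \eqref{Test} is finite. As soon as $\phi_0<\orho$, there are therefore states with $V<W$, and the ratio $W/V$ is unbounded.

For a concrete case, take the data of \cite[Example 1]{FGLX}: $\beta=1/3$, $\gamma=1/14$, $\oa=0.6$ and $i^*=0.056$, so that $\phi_0\simeq0.409<\orho\simeq0.536$. Let $\eta=1$ and $(s_0,i_0)=(0.5,0.001)$. The greedy policy costs $W=(h(s_0,i_0)-i^*)/\gamma\simeq0.688$. Under the constant control $\oa$ we have $\dot i\le-i/210$, so $V\le0.6\times0.001\times210=0.126$.
\end{example}

\section{Appendix}
\subsection{Existence of minimizing extremals}\label{A1}
Assumption \ref{Ass1} is in force, and all paths start from a fixed $(x_0,i_0)\in\Omega$.

\begin{lemma}\label{LemFill}
If $i$ is a path, so is its running maximum $j(x):=\max_{[x_0,x]}i$, and $\J(j)\le\J(i)$. For a strictly convex cost, the inequality is strict unless $j=i$.
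\end{lemma}
\begin{proof}
The function $j$ is Lipschitz, and $j\le b$ because $b$ is non-decreasing. On $\{j=i\}$, the two controls agree a.e. Consider a component of $\{j>i\}$, with endpoints $\xi<\zeta$. On it, $j\equiv i(\xi)$. We have $m(\xi)\le\ou$, since otherwise $i$ would increase just after $\xi$. So the control of $j$ on this component, which is $m$, lies in $[0,\ou]$.

The function $\omega(x):=\partial_uL(x,i(\xi),m(x))$ is continuous, non-negative and non-increasing on $[\xi,\zeta]$. Using \eqref{Mono}, convexity and $u-m=(j-i)'$, we find
\[\int_\xi^\zeta\big[L(x,i,u)-L(x,j,m)\big]dx\ge\int_\xi^\zeta\omega\,(j-i)'\,dx=\omega(\zeta)(j-i)(\zeta)-\int_\xi^\zeta(j-i)\,d\omega\ge0.\]
For a strictly convex cost the first inequality is strict, because $u\ne m$ on a set of positive measure. It remains to sum over the components.
\end{proof}

\begin{lemma}\label{LemFOC}
Let $\hi$ be a minimizing path with $\hi<b$ on $[x_0,x_1)$, where $x_0<x_1\le0$. There is a Lipschitz function $p$ on $[x_0,0]$ such that, a.e., $p'=-\partial_iL(x,\hi,\hu)$ and
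\begin{equation}\label{KKT}
\partial_uL(x,\hi,\hu)\le p\ \text{ where }\hu>0,\qquad\partial_uL(x,\hi,\hu)\ge p\ \text{ where }\hu<\ou\text{ and }x<x_1.
\end{equation}
\end{lemma}
\begin{proof}
Evaluate the derivatives of $L$ along $\hi$, and set $Q(x):=-\int_{x_0}^x\partial_iL$. For $\delta>0$, take sets of positive measure
\[A\subset[x_0,x_1-\delta]\cap\{\hu\le\ou-\delta\},\qquad B\subset\{\hu\ge\delta\}.\]
Put $v:=\mathbf 1_A/|A|-\mathbf 1_B/|B|$ and $w(x):=\int_{x_0}^xv$. Then $w(0)=0$, and $w\ge0$ on $[x_1-\delta,0]$. On $[x_0,x_1-\delta]$, the gap $b-\hi$ is bounded away from $0$. Hence $\hi-\eps w$ is a path for small $\eps>0$, with control $\hu+\eps v$. Minimality and an integration by parts give
\[0\le\int_{x_0}^0(v\,\partial_uL-w\,\partial_iL)\,dx=\int_{x_0}^0(\partial_uL-Q)\,v\,dx.\]
So the average of $\partial_uL-Q$ on $A$ is at least its average on $B$. The set $\{\hu>0\}$ has positive measure, because $\int\hu\ge h(x_0,i_0)-i^*>0$. Since $\delta$, $A$ and $B$ are arbitrary, the function $p:=Q+\operatorname{ess\,sup}_{\{\hu>0\}}(\partial_uL-Q)$ satisfies \eqref{KKT}.
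\end{proof}

\begin{proof}[Proof of Proposition \ref{PropEx}]
By Lemma \ref{LemFill}, it suffices to minimize over non-decreasing paths. These are equi-Lipschitz with values in $[i_0,i^*]$, and form a non-empty compact set for uniform convergence. As $L$ is continuous and convex in $u$, Tonelli's theorem makes $\J$ lower semicontinuous on this set. So a minimizing path exists.

Suppose that the cost is strictly convex, and let $\hi$ be any minimizing path. It is non-decreasing by Lemma \ref{LemFill}. Thus $\hu\le u^*$ a.e., and $b-\hi$ is non-increasing. Let $x_1$ be the first point where $\hi=b$, or $0$ if there is none. If $x_1<0$, then $\hi=b$ and $\hu=u^*$ on $[x_1,0]$. This settles the case $x_1=x_0$.

If $x_1>x_0$, then \eqref{KKT} gives $\hu=U(x,\hi,p)$ on $[x_0,x_1]$. As $\hi$ and $p$ are continuous and non-decreasing, so is $\hu$ on this interval, and $\hu\le u^*(x_1)$ there. Since $u^*(0)=0$ and $\hu\not\equiv0$, we get $x_1<0$. This proves (E1) and (E2).

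The first inequality in \eqref{KKT}, used on $(x_1,0)$, gives $\pi(x_1)\le p(x_1)$. On the other hand, $b-\hi$ is positive before $x_1$ and vanishes at $x_1$. So $\hu<u^*$ on a set of positive measure in every left neighbourhood of $x_1$. On this set, the second inequality in \eqref{KKT} gives $p\le\partial_uL(x,\hi,u^*)$. Hence $p(x_1)\le\pi(x_1)$, and (E3) holds. Finally, $\hu(x_1-)=U(x_1,b(x_1),\pi(x_1))=u^*(x_1)$, so $\hu$ is continuous.

For a general convex cost, apply the above to $L+u^2/n$, which is strictly convex in $u$ and has all the properties of $L$ that were used. We obtain minimizing extremals $(\hi_n,x_1^n,p_n)$. Extend $p_n$ by its final value to $[x_0,0]$. The functions $\hi_n$ and $p_n$ are uniformly bounded and equi-Lipschitz, with $\hi_n\ge i_0$. The controls $\hu_n$ have total variation at most $2\ou$. By the theorems of Arzel\`a-Ascoli and Helly, along a subsequence $x_1^n\to x_1$, $(\hi_n,p_n)\to(\hi,p)$ uniformly, and $\hu_n\to\hu$ pointwise.

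By dominated convergence, $\hi$ is a path that minimizes $\J$. We have $x_1<0$, because $|x_0|\,u^*(x_1^n)\ge\int\hu_n\ge h(x_0,i_0)-i^*>0$. Conditions (E1)--(E3) pass to the limit, the differential equation being read in integral form.
\end{proof}

\subsection{A non-optimal extremal}\label{A2}
Start from the cost $sa^2$, for which $L=k_0(x,i)g(u)$ with $k_0=s/(\gamma i)$ and $g=u^2/(1+u)$. Let $\hi$ be the minimizing extremal from an interior point of $\Omega$. It is $C^1$. Just before its first contact point there is an interval $I$ on which $\hi<b$ and $0<\hu<\ou$. Fix $\xi$ in the interior of $I$, and a smooth function $\chi\ge0$ with small compact support that equals $1$ near $(\xi,\hi(\xi))$. Set
\[k(x,i):=k_0(x,i)-\eps\,\chi(x,i)\,|i-\hi(x)|^{3/2}.\]
For small $\eps>0$, the function $k$ is $C^1$ and positive, with negative partial derivatives. So the cost $\gamma i\,k\,a^2$ satisfies Assumption \ref{Ass1}. The path $\hi$ remains an extremal for it, since $k$ and $k_0$ agree to first order along $\hi$.

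Let $w\not\equiv0$ be smooth and supported close to $\xi$. Then $\hi+\delta w$ is a path for small $|\delta|$. For the original cost, which is smooth and minimal at $\delta=0$, this variation changes $\J$ by $O(\delta^2)$. For the new cost, the change is therefore at most $C\delta^2-c|\delta|^{3/2}$ with $c>0$. This is negative for small $\delta\neq0$, so $\hi$ is not optimal.

\begin{thebibliography}{99}
\bibitem{ACCFP} M.~Alutto, L.~Cianfanelli, G.~Como, F.~Fagnani, and F.~Parise. Optimal control of behavioral-feedback SIR epidemic model. arXiv:2512.08544, 2025.

\bibitem{AAL} F.~E. Alvarez, D.~Argente, and F.~Lippi. A simple planning problem for COVID-19 lockdown. NBER Working Paper 26981, 2020.

\bibitem{AFG} F.~Avram, L.~Freddi, and D.~Goreac. Optimal control of a SIR epidemic with ICU constraints and target objectives. {\em Appl. Math. Comput.}, 418:126816, 2022. Corrigendum: 423:127012, 2022.

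\bibitem{FG} L.~Freddi and D.~Goreac. Infinite horizon optimal control of a SIR epidemic under an ICU constraint. {\em J. Convex Anal.}, 31(2):525--562, 2024. Numbering as in arXiv:2306.10513.

\bibitem{FGLX} L.~Freddi, D.~Goreac, J.~Li, and B.~Xu. SIR epidemics with state-dependent costs and ICU constraints: a Hamilton-Jacobi verification argument and dual LP algorithms. arXiv:2110.11625, 2021.

\bibitem{GHH} P.~Godara, S.~Herminghaus, and K.~M. Heidemann. A control theory approach to optimal pandemic mitigation. arXiv:2009.02513, 2020.

\bibitem{GL} R.~Guesnerie and J.-J. Laffont. A complete solution to a class of principal-agent problems with an application to the control of a self-managed firm. {\em J. Public Econ.}, 25:329--369, 1984.

\bibitem{KM} W.~O. Kermack and A.~G. McKendrick. A contribution to the mathematical theory of epidemics. {\em Proc. Roy. Soc. London Ser. A}, 115:700--721, 1927.

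\bibitem{Krotov} V.~F. Krotov. {\em Global Methods in Optimal Control Theory}. Marcel Dekker, 1996.

\bibitem{MSW} L.~Miclo, D.~Spiro, and J.~Weibull. Optimal epidemic suppression under an ICU constraint. {\em J. Math. Econom.}, 101:102669, 2022. Preprint version: arXiv:2005.01327.

\bibitem{MR} E.~Molina and A.~Rapaport. An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint. arXiv:2203.05800, 2022.

\bibitem{MRPL} D.~H. Morris, F.~W. Rossine, J.~B. Plotkin, and S.~A. Levin. Optimal, near-optimal, and robust epidemic control. arXiv:2004.02209, 2020.

\bibitem{Topkis} D.~M. Topkis. {\em Supermodularity and Complementarity}. Princeton University Press, 1998.
\end{thebibliography}
\end{document}
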